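# False Solutions of Dynamic Independent Component Extraction in Gaussian Background: Their Number and the Motion That Creates Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-unit FastDIVA extracts a moving source from $T$ blocks of data, observed on $d$ sensors, by a time-invariant beamformer. We study its global behavior in the large-sample limit, for one complex-valued mixture that obeys the constant separating vector model with circular Gaussian background. For every nonlinearity and source distribution satisfying a nondegeneracy condition, there is no false stable solution when $T\le 2$. For $T\ge 3(d-1)$, we construct mixtures with at least $(T/(3(d-1)))^{2(d-1)}$ stable solutions, only one of which is correct. For the cubic nonlinearity, this is optimal up to the constant in the base. For that nonlinearity and a stationary background, we also find the exact amount of motion at which false solutions appear. Below it, the algorithm converges to the true solution from almost every initialization, provided that the normalized fourth moment of the source is at most four. Finally, the local convergence is shown to be only linear whenever the source moves, and its rate is computed.

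**Index Terms:** Blind Source Extraction, Independent Component Analysis, Moving Sources, Spurious Solutions, Global Convergence

## I. Introduction

Blind extraction of a source of interest (SOI) is usually performed by local optimization of a measure of non-Gaussianity, as in FastICA [2]. For static mixtures of independent sources, the kurtosis contrast has no spurious local maxima [3]. Other contrasts can have them when several non-Gaussian sources are mixed [4], [5].

Koldovský, Kautský, Tichavský, Čmejla and Málek [1] extended FastICA to the Constant Separating Vector (CSV) model, where the mixing vector changes from block to block and the separating vector does not. With Gaussian background and the correct nonlinearity, their algorithm, FastDIVA, attains the Cramér–Rao bound of [6]. Its local accuracy therefore cannot be improved. Related work provides other optimizers and richer source models [7]–[9]. To our knowledge, none of it bounds the number of stable solutions or gives conditions for global convergence to the SOI.

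The conclusions of [1] leave two matters open: whether false solutions exist for $T>1$, and how limited the motion must be. As a question about exact independence, the first can be approached by applying the static theory to each block. We address the algorithmic form of both: where can FastDIVA converge when the model holds exactly and is identifiable?

Consider the following example with two sensors and three blocks. A unit-power QPSK source has the mixing vectors $[1;\,2e^{2\pi \mathrm{i}t/3}]$, $t=1,2,3$. Unit-power Gaussian interference reaches only the second sensor, so the beamformer $[1;0]$ extracts the source perfectly. Given the exact statistics of any one block, FastDIVA with the cubic nonlinearity finds this beamformer in one step. Given all three blocks, it reduces a small error only by the factor $4/5$ per step. It also acquires a second stable solution, $[0;1]$, whose output is uncorrelated with the source over the batch.

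This paper determines the extent of these effects. All results concern the large-sample algorithm, one complex-valued dataset and circular Gaussian background, under the admissibility condition of Section II.

1. We construct mixtures with $(T/(3(d-1)))^{2(d-1)}$ or more stable solutions, for every admissible nonlinearity and $T\ge3(d-1)$. For the cubic nonlinearity, we prove an upper bound of the same form.
2. For stationary backgrounds, we locate the amount of motion at which false solutions appear. The result is within a factor of four in general, and exact for the cubic nonlinearity. In the latter case, we prove almost-everywhere convergence below the threshold when the fourth moment is at most four.
3. We compute the rate of convergence at the true solution.

Several tools come from elsewhere. Triangles and product configurations are known to create extra modes in Gaussian mixtures [10], [11]. Auxiliary variables are a standard device for counting equilibria of point charges [12]. Convexity was used to prove monotonicity of static fixed-point algorithms in [14], and our passage from monotonicity to almost-everywhere convergence follows [15], [16]. The main new ingredient is a nested construction in which each added block creates as many false solutions as there are blocks in an initial ring.

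The paper is organized as follows. Section II formulates the problem, and Section III analyzes the update rule. False solutions are counted in Section IV, and the motion threshold is derived in Section V. Section VI concludes the paper. The longer proofs are in the appendices.

### Nomenclature and conventions

Bold letters denote vectors and matrices. The symbols $\cdot^*$, $\cdot^H$ and $\cdot^+$ denote the conjugate, conjugate transpose and pseudoinverse. The average over $t=1,\dots,T$ is written $\langle\cdot\rangle$. The standard basis of $\mathbb C^d$, $d\ge2$, is $\mathbf e_0,\dots,\mathbf e_{d-1}$, and $\boldsymbol\Pi=\mathbf I-\mathbf e_0\mathbf e_0^H$. Beamformers that differ by a nonzero factor are identified, so they are points of the complex projective space. A maximum is *nondegenerate* if the Hessian is negative definite there.

## II. Problem Formulation

### A. Mixing model

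In the $t$th block, we observe
$$
\mathbf x_t=\mathbf a_t s+\mathbf y_t,\qquad \mathbf y_t\sim\mathcal{CN}(\mathbf 0,\boldsymbol\Gamma_t).
$$
The SOI $s$ is independent of $\mathbf y_t$ and has the same distribution in all blocks, with zero mean, unit variance and finite moments of all orders. The CSV assumption says that, for some $\mathbf w_\star$ and all $t$,
$$
\mathbf w_\star^H\mathbf a_t=1,\qquad \ker\boldsymbol\Gamma_t=\mathbb C\mathbf w_\star .
$$
Thus $\mathbf C_t=\mathbf a_t\mathbf a_t^H+\boldsymbol\Gamma_t$ is positive definite.

The algorithm is invariant to rescaling a block. A time-varying power of the SOI is therefore covered by reading $\boldsymbol\Gamma_t$ as the background covariance divided by that power. We call the background *stationary* if $\boldsymbol\Gamma_t=\boldsymbol\Gamma$ for all $t$.

For a beamformer $\mathbf w$, put
$$
\sigma_t^2=\mathbf w^H\mathbf C_t\mathbf w,\qquad u_t=\frac{\mathbf w^H\mathbf x_t}{\sigma_t},\qquad \lambda_t=\frac{|\mathbf w^H\mathbf a_t|^2}{\sigma_t^2},\qquad S_t=\frac{\lambda_t}{1-\lambda_t}.
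$$
Here $\lambda_t$ is the share of the SOI in the output power, and $S_t$ is the output signal-to-interference ratio. Note that $\lambda_t=1$ only at $\mathbf w_\star$.

### B. The algorithm

Let $\phi(u)=u^*g(|u|^2)$, where $g$ is real and smooth on $[0,\infty)$, and $g$ and its derivatives grow at most polynomially. Define $\nu_t={\rm E}[\phi(u_t)u_t]$ and $\rho_t={\rm E}[\partial\phi(u_t)/\partial u^*]$, both of which are real. With expectations in place of sample averages, one-unit FastDIVA [1, Sec. III-E] iterates the map
$$
\Phi(\mathbf w)=\mathbf w-\left\langle\frac{\nu_t-\rho_t}{\nu_t}\frac{\mathbf C_t}{\sigma_t^2}\right\rangle^{-1}
\left\langle\frac{\mathbf C_t\mathbf w}{\sigma_t^2}-\frac{{\rm E}[\phi(u_t)\mathbf x_t]}{\nu_t\sigma_t}\right\rangle. \tag{1}
$$
A *stable solution* is a fixed point of $\Phi$ on the projective space at which the Jacobian has spectral radius less than one. A *false solution* is a stable solution other than $\mathbf w_\star$.

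Stable solutions survive sampling. For a fixed mixture, the uniform law of large numbers gives almost sure local $C^1$ convergence of the sample update to (1) as the block length grows. Each stable solution thus has a stable sample counterpart for all sufficiently long blocks.

### C. Admissible nonlinearities

Up to a phase, $u_t$ is distributed as $\sqrt{\lambda_t}\,s+\sqrt{1-\lambda_t}\,z$, where $z\sim\mathcal{CN}(0,1)$ is independent of $s$. Hence $\nu_t=\nu(\lambda_t)$ and $\rho_t=\rho(\lambda_t)$. Appendix A shows that these functions are smooth on $[0,1]$ and that $\nu-\rho=O(\lambda^2)$.

We call the pair $(\phi,s)$ *admissible* if
$$
\nu\ne0\ \text{on }[0,1],\qquad \nu\ne\rho\ \text{on }(0,1],\qquad (\nu-\rho)''(0)\neq0 .
$$
The first two conditions say that the static algorithm never divides by zero while the SOI is present in its output. Admissibility is assumed throughout. It holds in two standard cases.

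*Cubic nonlinearity.* For $\phi(u)=u^*|u|^2$, we have $\rho=2$ and $\nu=2+\kappa\lambda^2$, where $\kappa=m_4-2$ and $m_4={\rm E}|s|^4\ge1$. The pair is admissible whenever $m_4\ne2$.

*Rational nonlinearity.* Let $\phi(u)=u^*/(1+|u|^2)$, as in the experiments of [1]. Let $s$ be circular Gaussian given a nonconstant random variance $V$ with ${\rm E}V=1$. This includes the circular generalized Gaussian laws that are super-Gaussian. Gaussian integration by parts gives
$$
\nu-\rho=\lambda\,{\rm E}\big[(V-1)\,r(1+\lambda(V-1))\big],\qquad r(v)={\rm E}(1+v|z|^2)^{-2}.
$$
Since $r$ is strictly decreasing, this is negative for $\lambda>0$. It equals $\lambda^2r'(1)\operatorname{var}V+o(\lambda^2)$ near zero, and $\nu>0$. The pair is therefore admissible.

## III. Analysis of the Update Rule

Define
$$
c(\lambda)=\left|1-\frac{\rho(\lambda)}{\nu(\lambda)}\right|,\qquad \Psi(\lambda)=\int_0^\lambda\frac{c(v)}v\,dv,\qquad h(S)=\Psi\Big(\frac S{1+S}\Big).
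$$
These functions are smooth, and
$$
\Psi'(0)=0,\qquad \gamma:=\Psi'(1)>0,\qquad h'(S)>0\ \text{ for }S>0. \tag{2}
$$
The relevant contrast and metric are
$$
F(\mathbf w)=\langle\Psi(\lambda_t)\rangle,\qquad \mathbf M(\mathbf w)=\langle c(\lambda_t)\mathbf C_t/\sigma_t^2\rangle .
$$
The unique global maximum of $F$ is $\mathbf w_\star$.

**Proposition 1.** *The update (1) is defined whenever some $\lambda_t$ is positive, and*
$$
\Phi(\mathbf w)=\mathbf w+\mathbf M^{-1}\frac{\partial F}{\partial\mathbf w^*}=\mathbf M^{-1}\left\langle\frac{c(\lambda_t)\,\mathbf a_t}{\mathbf w^H\mathbf a_t}\right\rangle, \tag{3}
$$
*where terms with $\lambda_t=0$ are zero. In this domain, the following hold.*

*(a) The fixed points are the critical points of $F$. Every stable solution is a nondegenerate maximum of $F$. If the Hessian at a fixed point is positive in some direction, the Jacobian has an eigenvalue greater than one.*

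*(b) There is $\lambda_0>0$, depending only on $(\phi,s)$, such that a nondegenerate maximum $\mathbf w\ne\mathbf w_\star$ is stable whenever*
$$
\lambda_t\in[0,\lambda_0)\cup(1-\lambda_0,1]\quad\text{for all }t. \tag{4}
$$

*Proof:* See Appendix A.

For $T=1$, (3) gives $\Phi(\mathbf w)\propto\mathbf C_1^{-1}\mathbf a_1=\mathbf w_\star$, so the algorithm ends after one step. Motion changes this even locally. Put $\bar{\mathbf a}=\langle\mathbf a_t\rangle$, $\bar{\boldsymbol\Gamma}=\langle\boldsymbol\Gamma_t\rangle$ and $\boldsymbol\Sigma=\langle(\mathbf a_t-\bar{\mathbf a})(\mathbf a_t-\bar{\mathbf a})^H\rangle$.

**Proposition 2.** *The true solution is stable. The spectral radius of its Jacobian is $\chi/(1+\chi)$, where $\chi$ is the largest eigenvalue of $\bar{\boldsymbol\Gamma}^+\boldsymbol\Sigma$. It is zero if and only if $\mathbf a_1=\dots=\mathbf a_T$.*

*Proof:* We have $\lambda_t(\mathbf w_\star+\boldsymbol\delta)=1-\boldsymbol\delta^H\boldsymbol\Gamma_t\boldsymbol\delta+O(\|\boldsymbol\delta\|^3)$ and $\mathbf M(\mathbf w_\star)=\gamma\langle\mathbf C_t\rangle$. By (3), the Jacobian on $\mathbb C^d$ is
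$$
\mathbf I-\langle\mathbf C_t\rangle^{-1}\bar{\boldsymbol\Gamma}=\langle\mathbf C_t\rangle^{-1}\langle\mathbf a_t\mathbf a_t^H\rangle. \tag{5}
$$
It is self-adjoint in the metric $\mathbf M$, in which the orthogonal complement of $\mathbf w_\star$ is $\{\boldsymbol\delta:\bar{\mathbf a}^H\boldsymbol\delta=0\}$. There, its Rayleigh quotient equals $\boldsymbol\delta^H\boldsymbol\Sigma\boldsymbol\delta/\boldsymbol\delta^H(\boldsymbol\Sigma+\bar{\boldsymbol\Gamma})\boldsymbol\delta$. Both $\boldsymbol\Sigma$ and $\bar{\boldsymbol\Gamma}$ annihilate $\mathbf w_\star$, so the maximum is $\chi/(1+\chi)$. ∎

Thus a weaker background makes the algorithm slower. The cause is that (1) omits one rank-one term per block from the Hessian derived in [1]. This is harmless for $T=1$, and it is supported empirically in [9] for more general models. For a moving source, the omitted terms are not parallel. If they are kept, the matrix to be pseudo-inverted equals $\gamma\bar{\boldsymbol\Gamma}$ at $\mathbf w_\star$, up to the common sign of $c$. The projective Jacobian then vanishes, and the local convergence is at least quadratic.

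## IV. The Number of False Solutions

Let $\mathcal N(T,d)$ be the supremum of the number of stable solutions over all mixtures of Section II, for a fixed admissible pair $(\phi,s)$.

**Proposition 3.**

*(a) If $T\le2$, then $\mathcal N(T,d)=1$.*

*(b) If $m\ge3$, $l\ge0$ and $T\ge(m+l)(d-1)$, then $\mathcal N(T,d)\ge(ml+2)^{d-1}$.*

*(c) Some mixture with stationary background has at least $\lfloor T/(3(d-1))\rfloor^{d-1}$ false solutions.*

*(d) For the cubic nonlinearity, $\mathcal N(T,d)\le6^n\binom{T+n}{n}$, where $n=2(d-1)$.*

*Consequently, for $T\ge3(d-1)$,*
$$
\left(\frac{T}{3(d-1)}\right)^{2(d-1)}\le\mathcal N(T,d)\le\left(\frac{14\,T}{d-1}\right)^{2(d-1)}, \tag{6}
$$
*where the lower bound holds for every admissible pair and the upper bound holds for the cubic nonlinearity.*

*Proof:* See Appendix B.

The construction has a simple geometry. On a complex line through $\mathbf w_\star$, each block contributes a radial well to $F$. The well is centered at the beamformer that cancels the SOI in that block. A ring of $m$ wells encloses a false maximum.

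Now place a very narrow well exactly on that maximum. Since $\Psi'(0)=0$, the new well is flat to second order at its center, so the maximum survives. The rim of the new well carries $m$ further maxima. The step can be repeated, which gives about $T^2/4$ false solutions with only two sensors.

The count of local maxima uses only the smoothness of $\Psi$ and the first two properties in (2). Changing the optimizer, or restoring the full Hessian, does not remove these maxima.

Part (b) is a worst-case statement. Its mixtures have a very large dynamic range, and we make no claim about the sizes of the basins. Part (c) shows that motion alone can create many false solutions. The next section shows that moderate motion suffices for the first one.

## V. How Much Motion Is Safe

In this section, the background is stationary. We measure the motion by the squared radius of the trajectory in the metric of the background,
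$$
\mu=\min_{\mathbf a:\ \mathbf w_\star^H\mathbf a=1}\ \max_t\ (\mathbf a_t-\mathbf a)^H\boldsymbol\Gamma^+(\mathbf a_t-\mathbf a).
$$
Define
$$
W(S)=Sh'(S)=\frac{c(S/(1+S))}{1+S},\qquad \mu_\star=\inf\{S>0:W'(S)<0\}.
$$
The function $W$ is positive, increases near zero, and tends to zero at infinity. Hence $0<\mu_\star<\infty$.

**Proposition 4.** *Let the background be stationary, and let $d\ge2$ be arbitrary.*

*(a) If $\mu\le\mu_\star/4$, there is no false solution, for any $T$.*

*(b) For every $\mu_0>\mu_\star$, some mixture with $T=3$ and $\mu<\mu_0$ has a false solution $\mathbf w$ with $\langle\mathbf w^H\mathbf a_t\rangle=0$.*

*(c) For the cubic nonlinearity, $\mu_\star$ is the unique positive root of*
$$
m_4\,\mu_\star^3=6\mu_\star+4, \tag{7}
$$
*and there is no false solution whenever $\mu\le\mu_\star$, for any $T$.*

*(d) For the cubic nonlinearity with $m_4\le4$ and $\mu<\mu_\star$, the iteration (1) converges to $\mathbf w_\star$ from almost every initial vector.*

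*Proof:* See Appendix C.

By (b) and (c), the threshold (7) is exact, and it does not depend on the number of sensors. For constant-modulus sources, it equals $1+\sqrt3$. The example in Section I has $\mu=4$ and exceeds this value. The threshold tends to $2$ as $m_4\to2$, equals $1$ for $m_4=10$, and tends to zero as $m_4\to\infty$. With the cubic nonlinearity, a heavy-tailed source thus tolerates less motion than a nearly Gaussian one.

## VI. Conclusions

With Gaussian background, the one-step global convergence of the static algorithm does not extend to the CSV model for any admissible nonlinearity. False solutions first appear with three blocks. For the cubic nonlinearity and $T\ge3(d-1)$, the largest number of stable solutions is $(\Theta(T/d))^{2(d-1)}$. For the same nonlinearity and a stationary background, (7) gives the exact range of motion that excludes false solutions.

We have not treated non-Gaussian backgrounds or several datasets. An upper bound on $\mathcal N(T,d)$ and the exact threshold for the rational nonlinearity remain open. So does almost-everywhere convergence for the cubic nonlinearity when $m_4>4$.

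## Appendix A: Proof of Proposition 1

*Regularity.* Both $\nu$ and $\rho$ are expectations of smooth radial functions of $s\cos\theta+z\sin\theta$. They are smooth in $\theta$ and even about $\theta=0$ and $\theta=\pi/2$. A smooth even function is a smooth function of the square of its argument, so $\nu$ and $\rho$ are smooth in $\lambda=\cos^2\theta\in[0,1]$.

Let $u=\sqrt\lambda s+\sqrt{1-\lambda}z$. Integration by parts in $z$ gives $\nu-\rho=\sqrt\lambda\,{\rm E}[\phi(u)s]-\lambda\rho$. Since ${\rm E}s=0$ and ${\rm E}[\partial\phi(z)/\partial u]=0$, Taylor expansion gives ${\rm E}[\phi(u)s]=\sqrt\lambda\,\rho(0)+O(\lambda)$. Thus $\nu-\rho=O(\lambda^{3/2})$, which smoothness improves to $O(\lambda^2)$.

*Formula (3).* We omit the index $t$. Gaussian integration by parts gives ${\rm E}[\phi(u)\mathbf y]=\rho\boldsymbol\Gamma\mathbf w/\sigma$. Therefore
$$
{\rm E}[\phi(u)\mathbf x]/\sigma=\beta\mathbf a+\rho\,\mathbf C\mathbf w/\sigma^2
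$$
for a scalar $\beta$. Multiplication by $\mathbf w^H$ shows that $\beta\,\mathbf w^H\mathbf a=\nu-\rho$. If $\mathbf w^H\mathbf a=0$, then $u$ is independent of $s$, and $\beta=0$. The second average in (1) thus has the terms
$$
\frac{\nu-\rho}{\nu}\left(\frac{\mathbf C\mathbf w}{\sigma^2}-\frac{\mathbf a}{\mathbf w^H\mathbf a}\right)=-\frac{\nu-\rho}{\nu}\,\frac{\partial\log\lambda}{\partial\mathbf w^*}.
$$
The constant sign of $(\nu-\rho)/\nu$ cancels in (1), and (3) follows.

*Part (a).* By (3), $\Phi$ commutes with multiplication by nonzero complex numbers, and
$$
\mathbf w^H\mathbf M\,\Phi(\mathbf w)=\langle c(\lambda_t)\rangle=\mathbf w^H\mathbf M\mathbf w>0. \tag{8}
$$
So a projective fixed point satisfies $\Phi(\mathbf w)=\mathbf w$, which means that it is critical for $F$.

At such a point, write $F(\mathbf w+\boldsymbol\delta)=F(\mathbf w)+B(\boldsymbol\delta)+O(\|\boldsymbol\delta\|^3)$, where $B$ is a real quadratic form. The real-linear Jacobian is $J\boldsymbol\delta=\boldsymbol\delta+\mathbf M^{-1}\partial B/\partial\boldsymbol\delta^*$. It is the identity on $\mathbb C\mathbf w$, is self-adjoint for the inner product $\Re(\boldsymbol\delta_1^H\mathbf M\boldsymbol\delta_2)$, and satisfies
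$$
\Re(\boldsymbol\delta^H\mathbf MJ\boldsymbol\delta)=\boldsymbol\delta^H\mathbf M\boldsymbol\delta+B(\boldsymbol\delta).
$$
Hence $B(\boldsymbol\delta)>0$ implies an eigenvalue greater than one. Stability is equivalent to
$$
-2\boldsymbol\delta^H\mathbf M\boldsymbol\delta<B(\boldsymbol\delta)<0 \tag{9}
$$
for all nonzero $\boldsymbol\delta$ with $\mathbf w^H\mathbf M\boldsymbol\delta=0$.

*Part (b).* We verify the left inequality of (9) block by block. A block with $\lambda=0$ contributes zero to both sides. For $0<\lambda<1$, put
$$
\xi=\frac{\boldsymbol\delta^H\mathbf a}{\mathbf w^H\mathbf a},\qquad\zeta=\frac{\boldsymbol\delta^H\mathbf C\mathbf w}{\sigma^2},\qquad R=\frac{\boldsymbol\delta^H\mathbf C\boldsymbol\delta}{\sigma^2},\qquad k=\frac{\lambda c'(\lambda)}{c(\lambda)},
$$
and let $Y=\Re\zeta$ and $Z=\Re(\xi-\zeta)$. We have $\lambda(\mathbf w+\boldsymbol\delta)=\lambda|1+\xi|^2/(1+2Y+R)$. The first two derivatives of $\Psi$ with respect to $\log\lambda$ are $c$ and $kc$. The block therefore contributes
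$$
B_t=c\,\big[-\Re(\xi^2)-R+2Y^2+2kZ^2\big]
$$
to $B$, and it contributes $cR$ to $\boldsymbol\delta^H\mathbf M\boldsymbol\delta$.

The Cauchy–Schwarz inequality for $\boldsymbol\Gamma$ gives
$$
R\ge\lambda|\xi|^2+\frac{|\zeta-\lambda\xi|^2}{1-\lambda}=|\zeta|^2+S|\xi-\zeta|^2\ge Y^2+SZ^2 .
$$
Together with $\Re(\xi^2)\le(Y+Z)^2$, this yields
$$
B_t+2cR\ge c\,\big[2Y^2-2YZ+(2k+S-1)Z^2\big].
$$
The form in brackets is positive definite if $2k+S>3/2$. When $Y=Z=0$, we have directly $B_t+2cR\ge cR>0$.

Finally, $k\to2$ as $\lambda\to0$, while $k$ is bounded and $S\to\infty$ as $\lambda\to1$. So $2k+S>3/2$ under (4) for a suitable $\lambda_0$. ∎

## Appendix B: Proof of Proposition 3

We repeatedly use the fact that a nondegenerate maximum persists under $C^2$-small perturbations. Condition (4) is open, so it persists as well.

### Part (a)

Let $\mathbf w\neq\mathbf w_\star$ be a fixed point. Put $b_t=\mathbf a_t^H\mathbf w$ and $\tau_t^2=\mathbf w^H\boldsymbol\Gamma_t\mathbf w>0$. Then
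$$
F(\mathbf w+\alpha\mathbf w_\star)=\big\langle h(|b_t+\alpha|^2/\tau_t^2)\big\rangle,\qquad\big\langle h'(S_t)\,b_t/\tau_t^2\big\rangle=0, \tag{10}
$$
where the second equality expresses criticality at $\alpha=0$.

The $b_t$ are not all zero, so (10) is impossible for $T=1$. For $T=2$, it forces $b_2$ to be a negative multiple of $b_1\ne0$. Taking $\alpha=\mathrm i\epsilon b_1$ with real $\epsilon$ increases both $|b_t+\alpha|^2$ by $\epsilon^2|b_1|^2$. The Hessian is positive in this direction, so $\mathbf w$ is unstable.

### Part (b)

We first construct a function
$$
f(\alpha)=\sum_{t=1}^{m+l}h\big(|\alpha-\alpha_t|^2/\tau_t^2\big),\qquad\alpha=re^{\mathrm i\theta}\in\mathbb C, \tag{11}
$$
with $ml+1$ nondegenerate maxima, at each of which (4) holds for $S_t=|\alpha-\alpha_t|^2/\tau_t^2$.

*Step 1: the ring.* Take the $m$th roots of unity as centers, with a common width $\tau$. The function $v\mapsto h(1/v)=\Psi(1/(1+v))$ is smooth at zero, with derivative $-\gamma$. Hence, as $\tau\to0$,
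$$
\frac{f(\alpha)-m\Psi(1)}{\tau^2}\ \longrightarrow\ -\gamma\sum_{\omega^m=1}\frac1{|\alpha-\omega|^2}=-\gamma m\sum_{\substack{p,q\ge0\\ p\equiv q\ ({\rm mod}\ m)}}\alpha^p(\alpha^*)^q \tag{12}
$$
with all derivatives on $|\alpha|\le1/2$.

The function $f$ is invariant under conjugation and under rotation by $2\pi/m$. Its Taylor polynomial of degree $m$ is therefore a polynomial in $r^2$ plus a multiple of $r^m\cos m\theta$. By (12), the coefficients of $r^2$ and $r^m\cos m\theta$ are both negative for small $\tau$. Fix such a $\tau$, small enough that the ring blocks satisfy (4) on $|\alpha|\le1/2$. Then, for some $A_1,A_2>0$,
$$
f=f(0)-A_1r^2+O(r^3),\qquad\partial_\theta^2f=A_2r^m\cos m\theta+O(r^{m+1}). \tag{13}
$$

Consider the $m$ rays on which $\cos m\theta=-1$. They lie on axes of symmetry, so there is $r_0>0$ such that, on these rays,
$$
\partial_\theta f=\partial_r\partial_\theta f=0,\qquad\partial_\theta^2f<0\qquad(0<r<r_0). \tag{14}
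$$

*Step 2: nested wells.* Suppose that $f$ consists of the ring and some terms centered at zero, and that it satisfies (13) and (14). Add one more term,
$$
f_\tau(\alpha)=f(\alpha)+h(r^2/\tau^2).
$$
The new term is radial, and it is $O(r^4)$ at zero by (2). Thus (13) and (14) still hold, with the same $A_1$, $A_2$ and $r_0$. In particular, the origin remains a nondegenerate maximum.

As $\tau\to0$, the new term tends to a constant in $C^2$ on compact sets not containing zero. All previously constructed maxima therefore persist, and the new block has $\lambda\to1$ at those that are nonzero.

On any of the $m$ rays, substitute $r=\sqrt\tau\,v$. Then
$$
\frac{f_\tau-f(0)-\Psi(1)}{\tau}\ \longrightarrow\ -A_1v^2-\frac\gamma{v^2}
$$
in $C^2$ on compact subsets of $v>0$. The limit has a nondegenerate maximum at $v=(\gamma/A_1)^{1/4}$. For small $\tau$, each ray thus contains a point with $r$ of order $\sqrt\tau$ at which $\partial_rf_\tau=0$ and $\partial_r^2f_\tau<0$. By (14), these are $m$ new nondegenerate maxima.

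At the new maxima, the new block has $S\to\infty$, and the earlier blocks centered at zero have $S\to0$. At the origin, all blocks centered at zero have $S=0$. So (4) holds at every constructed maximum when $\tau$ is small. Repeating this step $l$ times gives (11).

*Step 3: the mixture.* Translate all centers so that none of the $ml+1$ maxima is at $\alpha=0$. In the coordinate $z=1/\alpha$, the function (11) becomes
$$
\tilde f(z)=\sum_t\Psi\left(\frac{|1-\alpha_tz|^2}{|1-\alpha_tz|^2+\tau_t^2|z|^2}\right).
$$
It is smooth on $\mathbb C$ and has an additional nondegenerate maximum at $z=0$, where all $\lambda_t=1$. This makes $ml+2$ maxima.

Let $\mathbf w_\star=\mathbf e_0$. For each $i=1,\dots,d-1$ and each term of (11), create a block with
$$
\mathbf a=\mathbf e_0-\alpha_t^*\mathbf e_i,\qquad\boldsymbol\Gamma=\tau_t^2\mathbf e_i\mathbf e_i^H+\epsilon\boldsymbol\Pi .
$$
Give any remaining blocks $\mathbf a=\mathbf e_0$ and $\boldsymbol\Gamma=\epsilon\boldsymbol\Pi$. For $\epsilon>0$, this is a mixture of Section II.

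In the chart $\mathbf w=[1;\mathbf z]$, $F$ is jointly smooth in $\mathbf z$ and $\epsilon\ge0$. At $\epsilon=0$,
$$
TF=\sum_{i=1}^{d-1}\tilde f(z_i)+\text{const}.
$$
This function has $(ml+2)^{d-1}$ nondegenerate maxima satisfying (4). They persist for small $\epsilon>0$, and they are stable by Propositions 1(b) and 2.

### Part (c)

Let $L=\lfloor T/(3(d-1))\rfloor$ and $\boldsymbol\Gamma=\epsilon\boldsymbol\Pi$. Consider the $3L$ points $p=j+\eta\omega$, where $j=1,\dots,L$, $\omega^3=1$, and $\eta>0$ is small. For each $p$ and each $i$, create a block with $\mathbf a=\mathbf e_0-\mathbf e_i/p^*$. Give the $T_0$ remaining blocks $\mathbf a=\mathbf e_0$.

As $\epsilon\to0$, the function $T(\Psi(1)-F)/(\gamma\epsilon)$ converges locally in $C^2$, away from the poles, to
$$
U(\mathbf z)=\|\mathbf z\|^2\Big(T_0+\sum_{i,p}\frac{|p|^2}{|z_i-p|^2}\Big).
$$
Fix $\mathbf j\in\{1,\dots,L\}^{d-1}$ and put $\mathbf z=\mathbf j+\eta\mathbf v$. As $\eta\to0$,
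$$
\eta^2U\ \longrightarrow\ \|\mathbf j\|^2\sum_ij_i^2\sum_{\omega^3=1}|v_i-\omega|^{-2}
$$
in $C^2$ near $\mathbf v=\mathbf 0$. By the series in (12), the limit has a nondegenerate minimum at zero.

Choosing first $\eta$ and then $\epsilon$ small gives $L^{d-1}$ nondegenerate maxima of $F$, all different from $\mathbf w_\star$. All $\lambda_t$ are close to one at these points, so they are stable.

### Part (d)

Take any finite set of stable solutions and an affine chart containing it, with $n=2(d-1)$ real coordinates. In this chart, $P_t=|\mathbf w^H\mathbf a_t|^2$ and $Q_t=\mathbf w^H\mathbf C_t\mathbf w$ are polynomials of degree at most two. Since $\Psi'(\lambda)=|\kappa|\lambda/(2+\kappa\lambda^2)$,
$$
\nabla F=|\kappa|\left\langle\frac{P_t(Q_t\nabla P_t-P_t\nabla Q_t)}{D_t}\right\rangle,\qquad D_t=Q_t(2Q_t^2+\kappa P_t^2)>0 .
$$
Introduce $T$ further unknowns $v_t$ and the $T+n$ equations
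$$
v_tD_t=1\quad(t=1,\dots,T),\qquad\sum_tv_tP_t(Q_t\nabla P_t-P_t\nabla Q_t)=\mathbf 0 .
$$
Each equation has degree at most six in the chart coordinates and at most one in $(v_1,\dots,v_T)$.

A stable solution has a nonsingular Hessian. Eliminating the $v_t$ shows that it gives a nonsingular, hence isolated, solution in $\mathbb C^n\times\mathbb C^T$. By the two-homogeneous Bézout theorem [13], the number of isolated solutions is at most the coefficient of $X^nY^T$ in $(6X+Y)^{T+n}$. This coefficient is $6^n\binom{T+n}n$.

### The bounds (6)

Let $T_1=\lfloor T/(d-1)\rfloor\ge3$, $m=\max\{3,\lceil T_1/2\rceil\}$ and $l=T_1-m$. Then $ml+2$ equals $2$ for $T_1=3$, $5$ for $T_1=4$, and $\lfloor T_1^2/4\rfloor+2$ otherwise. In each case it is at least $(T_1+1)^2/9$, which gives the lower bound.

For the upper bound, $n\le2T/3$ implies
$$
6^n\binom{T+n}n\le\left(\frac{6e(T+n)}n\right)^n\le\left(\frac{5eT}{d-1}\right)^n,
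$$
and $5e<14$. ∎

## Appendix C: Proof of Proposition 4

Let $\mathbf w\ne\mathbf w_\star$ be a fixed point, scaled so that $\mathbf w^H\boldsymbol\Gamma\mathbf w=1$. In (10), we then have $\tau_t=1$ and $S_t=|b_t|^2$. Let $\mathbf a$ attain the minimum defining $\mu$, and put $b=\mathbf a^H\mathbf w$. Since $\mathbf a_t-\mathbf a$ lies in the range of $\boldsymbol\Gamma$, the Cauchy–Schwarz inequality and (10) give
$$
|b_t-b|^2\le\mu,\qquad\langle h'(S_t)b_t\rangle=0,\qquad\langle h'(S_t)\rangle>0. \tag{15}
$$
Differentiating (10) also gives
$$
\Delta:=\frac{\partial^2F(\mathbf w+\alpha\mathbf w_\star)}{\partial\alpha\,\partial\alpha^*}\Big|_{\alpha=0}=\langle W'(S_t)\rangle .
$$
By Proposition 1(a), $\mathbf w$ is not stable if $\Delta\ge0$. If $\Delta>0$, its Jacobian has an eigenvalue greater than one.

### Part (a)

By (15), zero lies in the convex hull of the $b_t$, which is contained in a disc of radius $\sqrt\mu$. Hence $S_t\le4\mu\le\mu_\star$ for all $t$, and $\Delta\ge0$.

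### Part (b)

Take $\boldsymbol\Gamma=\boldsymbol\Pi$ and $\mathbf a_t=\mathbf e_0+\sqrt S\,e^{2\pi\mathrm it/3}\mathbf e_1$ for $t=1,2,3$, so that $\mu\le S$. At $\mathbf w=\mathbf e_1$, we have $S_t=S$ and $\langle\mathbf w^H\mathbf a_t\rangle=0$. Moreover,
$$
\mathbf M=W(S)\operatorname{diag}(1,1+S,1,\dots,1).
$$
For $\boldsymbol\delta=[\delta_0;0;\boldsymbol\delta']$,
$$
S_t(\mathbf w+\boldsymbol\delta)=\frac{|\delta_0+\sqrt S e^{-2\pi\mathrm it/3}|^2}{1+\|\boldsymbol\delta'\|^2}.
$$
Expanding $\langle h(S_t)\rangle$ shows that $\mathbf w$ is critical and that $B(\boldsymbol\delta)=W'(S)|\delta_0|^2-W(S)\|\boldsymbol\delta'\|^2$. The eigenvalues of the Jacobian are therefore $1+W'(S)/W(S)$ and, if $d>2$, zero.

We have $W'(\mu_\star)=0$, and points with $W'<0$ accumulate at $\mu_\star$ from above. So there is $S\in(\mu_\star,\mu_0)$ with $-2<W'(S)/W(S)<0$. For this $S$, the point $\mathbf w$ is a false solution.

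### Part (c)

For the cubic nonlinearity, $W(S)=|\kappa|S^2/q(S)$, where
$$
q(S)=(1+S)(2+4S+m_4S^2)=2+6S+(4+m_4)S^2+m_4S^3 .
$$
It follows that
$$
W'(S)=h'(S)\,\frac{4+6S-m_4S^3}{q(S)} .
$$
The numerator has exactly one positive root, which proves (7). By (7), it factors as $(\mu_\star-S)p(S)$, where
$$
p(S)=m_4S^2+m_4\mu_\star S+4/\mu_\star .
$$
Using (7) again, $p(\mu_\star)=12(1+\mu_\star)/\mu_\star$ and $q(\mu_\star)=4(1+\mu_\star)^3/\mu_\star$. Put
$$
\beta=\frac{p(\mu_\star)}{q(\mu_\star)}=\frac3{(1+\mu_\star)^2}\le\frac3{4\mu_\star}.
$$

The cubic polynomial $p-\beta q$ has constant coefficient $4/\mu_\star-2\beta>0$, linear coefficient $6/\mu_\star+4/\mu_\star^2-6\beta>0$, and a negative leading coefficient. Whatever the sign of its quadratic coefficient, there is exactly one sign change. By Descartes' rule, $\mu_\star$ is its only positive root. Thus $p/q-\beta$ has the sign of $\mu_\star-S$, and
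$$
W'(S)\ge\beta(\mu_\star-S)h'(S)\qquad\text{for all }S\ge0. \tag{16}
$$

By (15),
$$
\langle h'(S_t)(\mu-S_t)\rangle\ge\big\langle h'(S_t)(|b_t-b|^2-|b_t|^2)\big\rangle=|b|^2\langle h'(S_t)\rangle\ge0 .
$$
Averaging (16) now gives
$$
\Delta\ge\beta(\mu_\star-\mu)\langle h'(S_t)\rangle, \tag{17}
$$
which is nonnegative for $\mu\le\mu_\star$.

### Part (d)

*Reduction to a subspace.* The update is equivariant under invertible linear transformations of the sensors. We may therefore assume that $\mathbf w_\star=\bar{\mathbf a}=\mathbf e_0$ and $\boldsymbol\Gamma=\boldsymbol\Pi$.

The subspace $\mathcal V=\operatorname{span}\{\mathbf a_t\}$ contains $\mathbf e_0$ and is invariant under every $\mathbf C_t$. By (3), $\Phi$ maps every $\mathbf w\notin\mathcal V^\perp$ into $\mathcal V\setminus\{\mathbf 0\}$. If $\dim\mathcal V=1$, we are done. Otherwise, all iterates after the first step lie in the compact projective space $\mathbb P(\mathcal V)$, on which $\Phi$ and $F$ are real-analytic.

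*Monotonicity.* Since $\kappa\le2$, the function $\Psi'(\lambda)=|\kappa|\lambda/(2+\kappa\lambda^2)$ is nondecreasing on $[0,1]$. So $\Psi$ is convex.

Let $\mathbf w'=\Phi(\mathbf w)$. For blocks with $\lambda_t>0$, put $\xi_t=\mathbf w'^H\mathbf a_t/\mathbf w^H\mathbf a_t$ and $R_t=\mathbf w'^H\mathbf C_t\mathbf w'/\sigma_t^2$. Then
$$
\lambda_t(\mathbf w')=\lambda_t|\xi_t|^2/R_t\ge\lambda_t(2\Re\xi_t-R_t).
$$
Blocks with $\lambda_t=0$ cannot decrease $F$. Convexity, (3) and (8) therefore give
$$
F(\mathbf w')-F(\mathbf w)\ge\big\langle c(\lambda_t)(2\Re\xi_t-R_t-1)\big\rangle=(\mathbf w'-\mathbf w)^H\mathbf M(\mathbf w'-\mathbf w). \tag{18}
$$

*Convergence.* For unit vectors in $\mathcal V$, the eigenvalues of $\mathbf M$ are bounded above and away from zero. By (3) and (18), each increment of $F$ is at least a constant times $\|\nabla F\|$ times the projective step length.

Let the values $F_j$ along an orbit increase to $F_\infty$. If some $F_j=F_\infty$, the orbit is constant from then on by (18). Otherwise, we use the Łojasiewicz inequality for analytic functions on a compact manifold. It gives $(F_\infty-F_j)^\vartheta\le C\|\nabla F\|$ at the $j$th iterate, for some $\vartheta\in(0,1)$ and all large $j$. As in [15], concavity then bounds the $j$th step length by a constant times
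$$
(F_\infty-F_j)^{1-\vartheta}-(F_\infty-F_{j+1})^{1-\vartheta}.
$$
The step lengths are summable, so every orbit converges to a fixed point.

*Other limits are exceptional.* Since $\mu<\mu_\star$, (17) gives $\Delta>0$ at every fixed point other than $\mathbf w_\star$. The direction $\mathbf w_\star$ belongs to $\mathcal V$, so the self-adjoint Jacobian on $\mathbb P(\mathcal V)$ has an eigenvalue greater than one.

In a chart around such a point, split vectors as $\boldsymbol\delta_u+\boldsymbol\delta_c$, according to the eigenvalues of modulus greater than one and at most one. Take a sufficiently small convex neighborhood. For differences of two points in it, $\Phi$ preserves the cone $\|\boldsymbol\delta_u\|\ge\|\boldsymbol\delta_c\|$ and, within this cone, expands $\|\boldsymbol\delta_u\|$ by a fixed factor greater than one. Two distinct points whose orbits stay in the neighborhood thus cannot have the same $c$-component. By Fubini's theorem, the set of such points is null in $\mathbb P(\mathcal V)$.

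Countably many of these neighborhoods cover all fixed points other than $\mathbf w_\star$. An orbit converging to one of these fixed points eventually enters one of the corresponding null sets.

It remains to show that preimages of null sets are null. By (5), the differential of $\Phi$ at $\mathbf w_\star$ is onto the tangent space of $\mathbb P(\mathcal V)$. This holds both on $\mathbb P(\mathcal V)$ and on the full domain $\mathbb P(\mathbb C^d)\setminus\mathbb P(\mathcal V^\perp)$. Both domains are connected and $\Phi$ is analytic, so it is a submersion outside a null set in each. Preimages of null sets are therefore null. Taking the countable union over all iterates completes the proof. ∎
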